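# Convergence and Blow-up of the EM Algorithm for Generators in Credit Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of a rating process is commonly fitted to an annual Transition Probability Matrix (TPM) by the Expectation-Maximization (EM) algorithm. The convergence theorem of dos Reis and Smith for this algorithm is an alternative: the iterates converge, or some rates go to zero or to infinity. We study both exceptional cases.

Firstly, we show that vanishing rates never obstruct convergence, and we give an explicit test that rules out blow-up. Secondly, we prove that blow-up does occur, for open sets of TPMs arbitrarily close to the identity. Finally, we add an explicit splitting step that is taken only when the rates exceed a threshold. The resulting algorithm converges from every starting point, both for almost every TPM and for every diagonally dominant TPM with equally weighted rows. In both cases the maximum likelihood estimator exists, whether or not the TPM is embeddable.

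## 1 Introduction

Rating agencies report migration frequencies over one year, while risk calculations need default probabilities over many horizons. The usual remedy is to model ratings by a continuous time Markov chain with generator $Q$ and to fit $e^{Q}$ to the reported TPM $P$. An exact fit is typically impossible [IRW01], so one maximizes the likelihood, for instance with the EM algorithm of [BS05].

**The problem at hand.** The set of generators is unbounded, and the likelihood need not decay at infinity. Accordingly, [BS05, Theorem 4] allows the determinants of the fitted TPMs to tend to zero.

The main convergence result of dos Reis and Smith [RS18, Theorem 2.10] concerns the parameters themselves. It starts from a generator whose rates are below $1/\epsilon$ and whose rates between adjacent ratings are above $\epsilon$. It asserts that the iterates either converge to a stationary point or reach the boundary of this region. Nothing is said about the second case, although diagonal dominance of $P$ is expected there to prevent blow-up. In the first case, the argument given shows that the increments tend to zero, which by itself does not imply convergence.

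Later work retains restrictions of this kind. The same region is used in [RPS20], and [Zhu26] assumes rates bounded away from zero and infinity. The maximum likelihood estimator (MLE) is known not to exist for some data [BS05]. Bose and Bodmann [BB26, Theorem 4.5] prove non-existence when all observed rows coincide, and they recover an estimator by penalization. We know of no earlier result that excludes escape to infinity for all diagonally dominant TPMs, or for almost all TPMs.

**Contribution of this work.**

1. Our main result, Theorem 2.7, removes the alternative. We prescribe what to do when the rates become large. This splitting step is used only finitely often, and the iterates converge from every starting point to a stationary point of the unpenalized likelihood. The theorem holds under an explicit condition on pairs of ratings, which is sharp for two ratings. It also holds for almost every TPM, with no dominance condition. Under the same hypotheses the MLE exists.

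2. For the unmodified EM, we show that blow-up of the whole sequence is the only obstruction to convergence (Proposition 2.1). We give a test that excludes it, and we prove that for almost every TPM the fitted one-year default probabilities converge even if the generators do not (Theorem 2.5).

3. We show that some modification, or some condition on the starting point, is necessary. The unmodified EM can blow up however strongly the diagonal of $P$ dominates (Theorem 3.1).

**Remark 1.1 (Sources of the methods).** Proposition 2.1 applies the Łojasiewicz method [AMA05, AB09] in square-root coordinates. Salek and Hayashi [SH26] use this device for another multiplicative iteration; see also [CS26]. We claim no novelty for it. The aggregation of fast states is classical in singular perturbation theory [YZ13]. Splitting a component to improve a likelihood is familiar from mixture models [UNGH00, FAA02]. What is new here is the analysis of the rating likelihood, and of the EM iteration, at infinity.

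Section 2 contains the algorithm and the convergence results. Section 3 examines their hypotheses through examples. The longer proofs are in Appendix A.

## 2 The EM Algorithm

**Preliminaries and standing convention.** The states are $1,\dots,h$ with $h\ge3$, and $h$ is default. Let $\mathcal Q$ be the set of generators with last row zero. It is parametrized by the rates $q_{ij}\ge0$ with $i<h$, $j\ne i$, and we write $\partial_{ij}=\partial/\partial q_{ij}$.

A TPM is a stochastic matrix $P$ with $P_{hh}=1$, observed over a window of length one. Each row $s<h$ has a weight $w_s>0$, such as its number of obligors. Put
$$n_{sr}=w_sP_{sr}\ \ (s<h),\qquad n_{hr}=0,\qquad m_r=\sum_s n_{sr}.$$
Several TPMs are handled by adding their counts. The TPM formulation of [RS18] is the case of equal weights.

For a matrix $A$, we write $A_i$ for its $i$th row, $\|A\|=\max|A_{ij}|$ and $\langle A,A'\rangle=\sum A_{ij}A'_{ij}$. The Euclidean and $\ell^1$ norms of vectors are $|\cdot|$ and $|\cdot|_1$. The letters $c,C$ denote positive constants. With $T(t)=e^{tQ}$ and $T=T(1)$, the log-likelihood is
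$$\ell(Q)=L(T),\qquad L(A)=\sum_{n_{sr}>0}n_{sr}\log A_{sr}.$$
A *starting point* is any $Q\in\mathcal Q$ with $\ell(Q)>-\infty$.

### 2.1 The Algorithm

Set $W_{sr}=n_{sr}/T_{sr}$, with $W_{sr}=0$ when $n_{sr}=0$, and
$$M_{ij}=\sum_{s,r}W_{sr}\int_0^1T_{si}(u)\,T_{jr}(1-u)\,du. \tag{2.1}$$
The expected jump counts and holding times are $K_{ij}=q_{ij}M_{ij}$ and $S_i=M_{ii}$, and $S_i>0$ for $i<h$. Duhamel's formula gives $\partial_{ij}\ell=M_{ij}-M_{ii}$. The EM step $Q\mapsto Q^+$ of [BS05, RS18] is
$$q^+_{ij}=\frac{K_{ij}}{S_i}=q_{ij}\chi_{ij},\qquad \chi_{ij}=\frac{M_{ij}}{M_{ii}}=1+\frac{\partial_{ij}\ell}{S_i}. \tag{2.2}$$
The EM inequality [DLR77] and the bound $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give
$$\ell(Q^+)-\ell(Q)\ge\sum_{i<h,\,j\ne i}\Big[K_{ij}\log\frac{q^+_{ij}}{q_{ij}}-S_i(q^+_{ij}-q_{ij})\Big]\ge\sum_{i<h,\,j\ne i}S_i\Big(\sqrt{q^+_{ij}}-\sqrt{q_{ij}}\Big)^2. \tag{2.3}$$
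The logarithmic term is read as zero when $K_{ij}=0$.

We call $Q$ *stationary* if $q_{ij}\partial_{ij}\ell(Q)=0$ for all rates, that is, if $Q^+=Q$. It is a *Karush-Kuhn-Tucker (KKT) point* if in addition $\partial_{ij}\ell(Q)\le0$ for all rates.

#### Parameter convergence

We use the Łojasiewicz inequality [Ło65]: if $F$ is real analytic near $x^*$, there are $\theta\in(1/2,1)$ and $C$ such that
$$|F(x)-F(x^*)|^\theta\le C|\nabla F(x)|\quad\text{near }x^*. \tag{2.4}$$

**Proposition 2.1.** *For any TPM and any starting point, the EM iterates satisfy one of the following. Either $\|Q^{(k)}\|\to\infty$, or they converge to a stationary point $Q^*$ and, for some $\kappa>0$,*
$$\sum_k\|Q^{(k+1)}-Q^{(k)}\|<\infty,\qquad\|Q^{(k)}-Q^*\|=O(k^{-\kappa}). \tag{2.5}$$
*In the second case $\partial_{ij}\ell(Q^*)\le0$ whenever $q^{(0)}_{ij}>0$.*

*Proof.* Suppose the iterates have an accumulation point $Q^*$. As $e^\ell$ is continuous, $\delta_k=\ell(Q^*)-\ell(Q^{(k)})$ decreases to zero. Put $x_{ij}=\sqrt{q_{ij}}$ and $F(x)=\ell(Q)$. On a small ball around $x^*$, the function $F$ is analytic, (2.4) holds, $S_i\ge c$ and $M_{ij}\le C$. By (2.2),
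$$\frac{\partial F}{\partial x_{ij}}=2S_i\big(1+\sqrt{\chi_{ij}}\big)(x^+_{ij}-x_{ij}).$$
So when $x_k$ lies in the ball, $|x_{k+1}-x_k|\ge c|\nabla F(x_k)|\ge c\delta_k^\theta$. Together with (2.3), this gives
$$\delta_k-\delta_{k+1}\ge c|x_{k+1}-x_k|^2\ge c\,\delta_k^\theta|x_{k+1}-x_k|\ge c\,\delta_k^{2\theta}.$$
If some $\delta_k$ vanishes, the sequence is constant from then on. Otherwise, concavity of $t^{1-\theta}$ yields
$$|x_{k+1}-x_k|\le C(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}).$$

Choose $k$ with $|x_k-x^*|+C\delta_k^{1-\theta}$ smaller than the radius of the ball. By induction all later iterates stay in the ball, their increments are summable, and $|x_k-x^*|\le C\delta_k^{1-\theta}$. Convexity of $t^{1-2\theta}$ gives $\delta_{k+1}^{1-2\theta}-\delta_k^{1-2\theta}\ge c$. Hence (2.5) holds with $\kappa=(1-\theta)/(2\theta-1)$. The limit is stationary because the EM step is continuous there.

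Finally, suppose $q_{ij}^{(0)}>0$ and $\chi_{ij}(Q^*)>1$. The inequality $M_{ij}>0$ says that for some $n_{sr}>0$ there are paths of positive rates from $s$ to $i$ and from $j$ to $r$. This holds for large $k$. A rate that vanishes stays zero, so it holds for all $k$. Thus $q_{ij}^{(k)}$ is always positive and eventually grows geometrically, a contradiction. ∎

### 2.2 The Likelihood at Infinity

When rates diverge, the ratings they connect become indistinguishable. The limits are the following objects.

**Definition 2.2 (Merged model).** A *grouping* is a partition of the states in which $\{h\}$ is a class. It is *proper* if some class has at least two states. We write $[i]$ for the class of $i$. A *merged model* consists of a grouping, numbers $\pi_i>0$ summing to one over each class, and a generator $\bar Q$ on the classes with $\{h\}$ absorbing. Its matrices are
$$U_{ia}=1_{\{i\in a\}},\quad V_{aj}=\pi_j1_{\{j\in a\}},\quad\Pi=UV,\quad N=I-\Pi,\quad R(t)=Ue^{t\bar Q}V,\quad R=R(1).$$

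Note that $VU=I$, so $\Pi$ and $N$ are complementary projections. A bar denotes an object of Section 2.1 computed from $\bar Q$ and the pooled counts $U^\top nU$. Since $R_{sr}=\bar T_{[s][r]}\pi_r$,
$$L(R)=\bar\ell(\bar Q)+\sum_{r<h}m_r\log\pi_r. \tag{2.6}$$
If $P$ has positive diagonal, the last sum has the unique maximizer $\hat\pi_r=m_r/\sum_{j\in[r]}m_j$ for $r<h$, with $\hat\pi_h=1$.

A merged model is *stationary* if $L(R)>-\infty$, $\pi=\hat\pi$ and $\bar Q^+=\bar Q$. For a merged model, $W$ means the matrix with entries $n_{sr}/R_{sr}$.

**Lemma 2.3.** *Let $P$ have positive diagonal, and let $(Q_k)$ be a sequence in $\mathcal Q$ with $\ell(Q_k)$ bounded below. Then, uniformly along the sequence,*
$$q_{ij}\int_0^1|T_i(u)-T_j(u)|_1^2\,du\le C\qquad(i\ne j). \tag{2.7}$$
*Along a subsequence every rate has a limit in $[0,\infty]$, and there is a merged model such that:*

1. *its classes are the connected components of the undirected graph of diverging rates;*
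2. *$T(t)\to R(t)$ for $0<t\le1$, and $\ell(Q_k)\to L(R)$;*
3. *$M_{ij}\to\pi_i\bar M_{[i][j]}$, and $\sum_{i\in a,\,j\in b}\pi_iq_{ij}\to\bar q_{ab}$ for $a\neq b$.*

The next lemma concerns perturbations that give the members of a class different exit rates. For $i<h$ and a class $b\ne[i]$, put
$$J_{ib}=N\mathbf e_i(\mathbf e_b-\mathbf e_{[i]})^\top e^{\bar Q}V,$$
where $\mathbf e$ denotes a unit column vector.

**Lemma 2.4.** *Fix the weights. There is a Lebesgue null set $\mathcal E$ of TPMs such that every $P\notin\mathcal E$ has positive entries in its first $h-1$ rows and satisfies the following.*

1. *The stationary merged models have only countably many different matrices $R$.*
2. *Every stationary merged model with a proper grouping admits $i$ and $b\neq[i]$ with $\bar q_{[i]b}>0$ and $\langle W,J_{ib}\rangle\ne0$.*

These lemmas are proved in Appendices A.1 and A.2.

#### Starting value and default probabilities

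Let $D(Q)=L(P)-\ell(Q)$. This is the weighted sum of the relative entropies of the rows of $P$ with respect to those of $e^Q$.

**Theorem 2.5 (The unmodified EM).** *Let $P$ have positive diagonal.*

1. *The iterates converge as in Proposition 2.1 whenever*
$$D(Q^{(0)})<\min_{i<j<h}\frac{w_iw_j}{2(w_i+w_j)}\,|P_i-P_j|_1^2. \tag{2.8}$$
*For the starting point $P-I$, with $d_s=1-P_{ss}$, we have*
$$D(P-I)\le\frac12\sum_{s<h}w_s\Big(d_s^3+\sum_{r\ne s}P_{sr}d_r\Big). \tag{2.9}$$
2. *If $P\notin\mathcal E$, the default probabilities $(e^{Q^{(k)}})_{ih}$ converge from every starting point.*

*Proof.* (1) If the iterates blow up, Lemma 2.3 gives a merged model with $L(R)\ge\ell(Q^{(0)})$ and $R_i=R_j$ for some $i<j<h$. By Pinsker's inequality,
$$D(Q^{(0)})\ge\tfrac12w_i|P_i-R_i|_1^2+\tfrac12w_j|P_j-R_i|_1^2.$$
The triangle and Cauchy-Schwarz inequalities now contradict (2.8).

For $Q=P-I$, keeping only paths with at most one jump gives $T_{ss}\ge e^{-d_s}$ and $T_{sr}\ge P_{sr}e^{-(d_s+d_r)/2}$. The relative entropy in row $s$ is therefore at most
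$$(1-d_s)\log(1-d_s)+d_s-\frac{d_s^2}{2}+\frac12\sum_{r\ne s}P_{sr}d_r.$$
The first three terms sum to $\sum_{l\ge3}d_s^l/(l(l-1))\le d_s^3/2$, which proves (2.9).

(2) Applying Lemma 2.3(3) to arbitrary subsequences shows that $S_i\ge c$ and $M_{ij}\le C$ along the iteration. Hence $q^+_{ij}\le Cq_{ij}$, and (2.3) gives $|x_{k+1}-x_k|\to0$, where again $x_{ij}=\sqrt{q_{ij}}$. We have
$$e^{Q^+}-e^Q=\int_0^1e^{(1-u)Q^+}(Q^+-Q)T(u)\,du,$$
and row $i$ of $(Q^+-Q)T(u)$ equals $\sum_{j\ne i}(q^+_{ij}-q_{ij})(T_j(u)-T_i(u))$. By (2.7),
$$\|e^{Q^+}-e^Q\|\le C\sum_{q_{ij}>0}\frac{|q^+_{ij}-q_{ij}|}{\sqrt{q_{ij}}}\le C|x^+-x|.$$
The vectors of default probabilities are thus bounded with increments tending to zero. Their set of accumulation points is therefore connected.

Each accumulation point is the last column of $R$ for a merged model given by Lemma 2.3. Along the corresponding subsequence, the rates between distinct classes $a\neq\{h\}$ and $b$ are bounded, so
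$$0=\lim\sum_{i\in a,\,j\in b}S_i(q^+_{ij}-q_{ij})=\bar q_{ab}(\bar M_{ab}-\bar M_{aa}).$$
Thus $\bar Q^+=\bar Q$. Replacing $\pi$ by $\hat\pi$ makes the model stationary and leaves the last column of $R$ unchanged. By Lemma 2.4(1) there are only countably many accumulation points. A countable connected subset of Euclidean space is a single point. ∎

### 2.3 The Splitting Step

Let $P$ have positive diagonal and let $Q$ be the current iterate. For a level $\beta>0$, join two non-default states $i,j$ when $\max(q_{ij},q_{ji})\ge\beta$, and take connected components. As $\beta$ varies, this produces at most $h-2$ proper groupings.

For each of them, form $U,V,N$ with $\pi=\hat\pi$, and define a generator $\tilde Q$ on the classes by the pooled M-step
$$\tilde q_{ab}=\sum_{i\in a,\,j\in b}K_{ij}\Big/\sum_{i\in a}S_i\qquad(a\ne\{h\},\ b\ne a).$$
The *candidates* of $Q$ are the finitely many matrices
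$$U\tilde QV-\lambda N+\tau\,\tilde q_{ab}\,N\mathbf e_i(\mathbf e_b-\mathbf e_a)^\top V. \tag{2.10}$$
Here $i<h$, $a=[i]$, $b\ne a$, $\tau\in\{-1,0,1\}$, and $\lambda\in\{1,2,4,\dots\}$ satisfies $2\|\tilde Q\|<\lambda\le\|Q\|$.

Every candidate lies in $\mathcal Q$. Its row sums and last row vanish, and the entries of $N\mathbf e_i$ have modulus below one. So its rate from $s$ to $r$ is a positive multiple of $\tilde q_{[s][r]}$ if $[s]\ne[r]$, and is at least $\hat\pi_r(\lambda-2\|\tilde Q\|)>0$ otherwise.

The *EM with splitting* runs as follows.

1. Choose a starting point $Q$ and a threshold $\Lambda>0$.
2. Replace $Q$ by $Q^+$.
3. If $\|Q\|>\Lambda$, double $\Lambda$ and evaluate the candidates of $Q$. If the best one has a higher likelihood than $Q$, replace $Q$ by it.
4. Return to step 2.

This is the ordinary EM for as long as the rates respect the threshold. We work under either of two hypotheses.

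**(H1)** $P$ has positive diagonal and
$$n_{ij}+n_{ji}<n_{ii}\frac{m_j}{m_i}+n_{jj}\frac{m_i}{m_j}\qquad\text{for all }i<j<h.$$

**(H2)** $P\notin\mathcal E$.

The right-hand side in (H1) is at least $2\sqrt{n_{ii}n_{jj}}$. So with equal weights, (H1) holds whenever $P_{ii}>1/2$ for all $i$. With arbitrary weights, it holds whenever $n_{ii}>m_i/2$ for all $i<h$. Zero entries off the diagonal are allowed.

**Lemma 2.6.** *Assume (H1) or (H2). If $\|Q_k\|\to\infty$ and $\ell(Q_k)\to\ell^*>-\infty$, then some $Q_k$ has a candidate with log-likelihood strictly above $\ell^*$.*

*Proof.* Pass to the subsequence and merged model of Lemma 2.3. Its grouping is proper and $L(R)=\ell^*$. Take $\beta$ larger than all the finite limits of rates. For large $k$, level $\beta$ produces exactly this grouping, and $\tilde Q_k\to\bar Q^+$ by Lemma 2.3(3).

Any fixed power of two $\lambda>2\|\bar Q^+\|$ is allowed in (2.10) for large $k$. By continuity, it suffices to find such a $\lambda$, and $\tau,i,b$, for which (2.10) with $\tilde Q=\bar Q^+$ has log-likelihood above $\ell^*$.

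From here on, $V,\Pi,N$ are formed with $\hat\pi$. Put $R^+(t)=Ue^{t\bar Q^+}V$ and $R^+=R^+(1)$, and write the matrix (2.10) as $G-\lambda N+H$. Since $G=\Pi G\Pi$ and $H=NH\Pi$, the Duhamel series in $H$ stops after the linear term:
$$e^{G-\lambda N+H}=R^++e^{-\lambda}N+\int_0^1e^{-\lambda u}HR^+(1-u)\,du=R^++\lambda^{-1}HR^++O(\lambda^{-2}). \tag{2.11}$$

*The merged model is not stationary.* Then $L(R^+)>\ell^*$, by (2.6) and by (2.3) for the pooled counts. Any sufficiently large $\lambda$ will do.

*The model is stationary and (H1) holds.* Now $R^+=R$. Take $\tau=0$, so that the exponential in (2.11) is exactly $R+e^{-\lambda}N$. Its log-likelihood is $\ell^*+e^{-\lambda}\langle W,N\rangle+O(e^{-2\lambda})$, and
$$\begin{aligned}\langle W,N\rangle&=\sum_{a\ne\{h\}}\frac1{\bar T_{aa}}\Big(\sum_{i\in a}\frac{n_{ii}}{\hat\pi_i}-\sum_{i,j\in a}n_{ij}\Big)\\&=\sum_{a\neq\{h\}}\frac1{\bar T_{aa}}\sum_{i,j\in a,\ i<j}\Big(n_{ii}\frac{m_j}{m_i}+n_{jj}\frac{m_i}{m_j}-n_{ij}-n_{ji}\Big)>0.\end{aligned}$$
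Again any sufficiently large $\lambda$ will do.

*The model is stationary and (H2) holds.* Take $i,b$ from Lemma 2.4(2). By (2.11), the log-likelihood is
$$\ell^*+\lambda^{-1}\tau\,\bar q_{[i]b}\langle W,J_{ib}\rangle+O(\lambda^{-2}).$$
Choose $\tau$ with the sign of $\langle W,J_{ib}\rangle$, and $\lambda$ large. ∎

We can now state the main result.

**Theorem 2.7 (Convergence of the EM).** *Assume (H1) or (H2).*

1. *For every starting point and every initial threshold, the EM with splitting exceeds its threshold only finitely many times. Its iterates converge to a stationary point $Q^*\in\mathcal Q$, and (2.5) holds. If all starting rates are positive, $Q^*$ is a KKT point.*
2. *The MLE exists, and the set of maximizers of $\ell$ is compact. There is $\eta>0$ such that the unmodified EM converges to a global maximizer from every starting point with $\ell(Q^{(0)})>\max\ell-\eta$.*

*Proof.* (1) The log-likelihood never decreases along the algorithm, so it has a limit $\ell^*\le0$. Suppose the threshold is exceeded infinitely often. It doubles each time, so the generators at which this happens tend to infinity in norm. By Lemma 2.6, one of them has a candidate with log-likelihood above $\ell^*$. Step 3 then raises the log-likelihood above $\ell^*$, which is impossible.

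So from some time on, the iterates form a bounded sequence of ordinary EM steps, and Proposition 2.1 applies.

For the KKT property, note that $m_j>0$ for $j<h$. Suppose that all rates $q_{ij}$ with $m_j>0$ are positive. Then (2.1) gives $M_{ij}>0$ for these pairs, so both the EM step and the passage to a candidate keep them positive. Proposition 2.1 gives $\partial_{ij}\ell(Q^*)\le0$ for them. If $m_h=0$, then $M_{ih}=0$ and $\partial_{ih}\ell<0$ everywhere.

(2) By Lemma 2.6 with $\ell^*=\sup\ell$, every maximizing sequence is bounded. Hence the supremum is attained, and $\{\ell\ge\max\ell-\eta\}$ is compact for all small $\eta\geq0$.

Suppose there were non-maximizing stationary points with values tending to $\max\ell$. They would accumulate at a maximizer. The gradient of $F$ vanishes at each of them, which contradicts (2.4) at that maximizer. So for small $\eta>0$, every stationary point of the compact set above is a maximizer. The EM never leaves this set, and Proposition 2.1 completes the proof. ∎

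**Remark 2.8 (The global maximum).** Part (1) does not assert that $Q^*$ is a global maximizer. Part (2), however, justifies the multi-start procedure suggested in [RS18]. An infinite sequence of independent starting points with exponentially distributed rates almost surely contains one from which the EM converges to an MLE.

## 3 Benchmarking the Hypotheses

### 3.1 A Rating Matrix

Consider the non-embeddable eight-state TPM of [RS18, Table 4.4], with unit weights. It is not diagonally dominant, since $P_{CC}=0.4544$. Nevertheless, all its diagonal entries exceed $0.45$ and $P_{ij}+P_{ji}<0.3$ for all distinct non-default ratings. So (H1) holds and Theorem 2.7 applies.

The right-hand side of (2.9) is below $0.26$. The minimum in (2.8) is attained by the ratings B and C and exceeds $0.41$. These margins absorb the rounding in the table. The unmodified EM therefore converges from $P-I$, and from every starting point with at least the same likelihood.

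### 3.2 Sharpness of (H1)

Take $h=3$, a positive diagonal and $P_{13}=P_{23}=0$. Then (H1) reduces to $P_{11}+P_{22}>1$.

Suppose this fails. A stationary point must have $q_{13}=q_{23}=0$, because $M_{i3}=0$, and $q_{12},q_{21}>0$, because the likelihood is finite. On this set $(T_{11},T_{22})$ are local coordinates, so stationarity forces $T=P$. But $T_{11}+T_{22}=1+e^{-q_{12}-q_{21}}>1$. Hence there is no stationary point at all.

This is the two-state obstruction known from [BS05]. It shows that (H1) is necessary in this family, and that $P_{ii}>1/2$ cannot be weakened to $P_{ii}\ge1/2$. Under (H2), by contrast, the MLE exists even for TPMs with very small diagonal entries.

### 3.3 Blow-up under Diagonal Dominance

**Theorem 3.1.** *Let $h=4$, with unit weights. Every neighbourhood of the identity contains a non-empty open set of TPMs with the following property. For each of them there is a non-empty open set of starting points, with all rates positive, from which the unmodified EM satisfies*
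$$q_{23}^{(k)}\to\infty,\qquad q_{32}^{(k)}\to\infty.$$
*The other rates stay bounded, and $q_{12},q_{21},q_{34}$ stay bounded away from zero.*

The proof is in Appendix A.3. Close to the identity (H1) holds, so the MLE exists for these TPMs. The iteration is drawn to a suboptimal merged model, from which the splitting step would release it. The starting points we construct have large $q_{23}$ and $q_{32}$, and we make no claim that the particular initialization of [RS18] fails.

## 4 Conclusions and Future Research

The two boundary cases in [RS18, Theorem 2.10] are of different natures. Rates tending to zero are harmless. Rates tending to infinity merge ratings, and this can happen however dominant the diagonal is. Under (H1) or (H2), every model with merged ratings can be strictly improved by separating them again. This yields both the existence of the MLE and an algorithm that converges from every starting point.

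We have not bounded the number of splitting steps, nor described the null set $\mathcal E$ explicitly. We also do not know whether the default probabilities of the unmodified EM converge for every TPM.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.3

Since $n_{ii}\log T_{ii}\ge\ell(Q_k)$ for $i<h$, and $T_{hh}=1$, we have $T_{ii}\ge c$ for all $i$ and $k$. Let $\mu_i(u)=\sum_lT_{li}(u)$. For $0\le u\le1$,
$$c\le T_{ii}=\sum_lT_{il}(1-u)T_{li}(u)\le\mu_i(u).$$
The forward and backward equations give
$$\frac{d}{du}\sum_i\mu_i(u)|T_i(1-u)|^2=\sum_{i\ne j}\mu_i(u)\,q_{ij}\,|T_i(1-u)-T_j(1-u)|^2.$$
The sum being differentiated is non-negative and equals $h$ at $u=1$. Integrating proves (2.7). Since $|T_i(t)-T_j(t)|_1$ is non-increasing in $t$, we also obtain
$$t\,q_{ij}\,|T_i(t)-T_j(t)|_1^2\le C\qquad(0<t\le1). \tag{A.1}$$

Pass to a subsequence on which every rate has a limit in $[0,\infty]$, and define the classes as in (1). Choose $s_k\downarrow0$ such that $s_kq_{ij}^{(k)}\to\infty$ for every diverging rate. By (A.1), rows of $T(t)$ in the same class differ by $o(1)$, uniformly for $t\in[s_k,1]$. As $T_{ii}\ge c$ and $T_{hi}=0$ for $i<h$, the state $h$ is alone in its class.

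The entries of $Q_kU$ involve only rates between different classes, so $Q_kU$ converges to a finite matrix $A$. The function $Y_k(t)=T(t)U$ has derivative $T(t)Q_kU$ and is therefore uniformly Lipschitz. In particular $T(s_k)U\to U$.

Along a further subsequence $T(s_k)$ converges. Its limit is block diagonal with equal rows in each block, so it has the form $UV$. The weights $\pi_i$ are positive because $\mu_i(s_k)\ge c$. Uniformly for $t\in[s_k,1]$,
$$T(t)=T(t-s_k)T(s_k)=Y_k(t)V+o(1).$$
Consequently, uniformly on $[0,1]$,
$$Y_k(t)=U+\int_0^tY_k(u)VA\,du+o(1).$$
Gronwall's inequality gives $Y_k(t)\to Ue^{t\bar Q}$ with $\bar Q=VA$. This is a generator with the entries stated in (3), and $T(t)\to R(t)$ follows.

The entries $T_{sr}$ with $n_{sr}>0$ are bounded away from zero. Hence $\ell(Q_k)\to L(R)$, and dominated convergence applies in (2.1). Substituting $R_{sr}(t)=\bar T_{[s][r]}(t)\pi_r$ there, the factors $\pi_r$ cancel and leave $\pi_i\bar M_{[i][j]}$. ∎

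### A.2 Proof of Lemma 2.4

Put into $\mathcal E$ all TPMs with a zero in the first $h-1$ rows. Fix a grouping and the set of positive rates of $\bar Q$; there are finitely many choices. We need only consider those for which the first $h-1$ rows of $R$ are positive.

The parameters $\vartheta=(\pi,\bar Q)$ then range over a connected analytic manifold $\Theta$. The analytic map $\Phi(\vartheta)=R$ takes values in the affine space of matrices with unit row sums and last row $\mathbf e_h^\top$. This space has dimension $\nu=(h-1)^2$.

We claim that there are countably many submanifolds $Z\subset\Phi(\Theta)$ with the following property. For every $\vartheta$, one of them contains $\Phi(\vartheta)$ and has its tangent space there contained in the range of $d\Phi(\vartheta)$.

On the open set where $d\Phi$ has maximal rank, this follows from the constant rank theorem. The remaining points lie in the zero set of a non-zero analytic function, namely a minor of $d\Phi$. That set is covered by countably many connected analytic hypersurfaces, because at each of its points some partial derivative of the function vanishes and has non-zero gradient. Restricting $\Phi$ to these hypersurfaces, the claim follows by induction on the dimension.

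On matrices with zero row sums and zero last row, define the inner product
$$(X,Y)_R=\sum_{s<h}\sum_r\frac{w_sX_{sr}Y_{sr}}{R_{sr}}.$$
For such $X$ we have $\langle W,X\rangle=(P-R,X)_R$. At a stationary merged model, $\langle W,X\rangle=0$ on the range of $d\Phi$. So for one of the submanifolds $Z$,
$$R\in Z,\qquad P-R\ \text{ is orthogonal to the tangent space of $Z$ at $R$}. \tag{A.2}$$

The pairs $(R,P)$ satisfying (A.2) form a manifold of dimension $\dim Z+(\nu-\dim Z)=\nu$. By Sard's theorem, almost every $P$ is a regular value of its projection $(R,P)\mapsto P$. The preimage of a regular value is discrete, hence countable. This proves (1).

Now let the grouping be proper, and fix distinct states $i,i'$ in one class. Since $R_{ih}>0$, some class $b\neq[i]$ has $\bar q_{[i]b}>0$. For $j\in b$ we have $J_{ib}=N\mathbf e_i(R_j-R_i)$. This is a smooth function of $R$, because $\pi_r=R_{rr}/\sum_{l\in[r]}R_{rl}$. It has zero row sums and zero last row.

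Rows $i$ and $i'$ of $J_{ib}$ differ by $R_j-R_i$, which is non-zero because $e^{\bar Q}$ is invertible. On the other hand, these two rows are equal in every tangent vector to $Z$. Thus $J_{ib}$ is nowhere tangent to $Z$.

The pairs satisfying both (A.2) and $(P-R,J_{ib})_R=0$ therefore form a manifold of dimension $\nu-1$, whose projection is a null set. Adding these countably many null sets to $\mathcal E$ proves (2). ∎

### A.3 Proof of Theorem 3.1

We use the classes $\mathsf a=\{1\}$, $\mathsf b=\{2,3\}$ and $\mathsf d=\{4\}$.

**Step 1: coordinates near infinity.** Write $q_{23}=(1-p)/\varepsilon$ and $q_{32}=p/\varepsilon$, and take $\pi=(1,p,1-p,1)$. Then $Q=B-N/\varepsilon$, where the generator $B$ carries the other seven rates. Put $\bar Q=VBU$, and let $R(t)$ belong to this merged model. We work near a point with $\varepsilon=0$ at which the first three rows of $R$ are positive.

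The matrix $\varepsilon Q=-N+\varepsilon B$ has a simple eigenvalue $-\sigma$ near $-1$. This eigenvalue and the complementary spectral projection $\Pi_\varepsilon$ are analytic in $(\varepsilon,p,B)$. Comparing first-order terms in $\Pi_\varepsilon^2=\Pi_\varepsilon$ and $Q\Pi_\varepsilon=\Pi_\varepsilon Q$ gives
$$\Pi_\varepsilon=\Pi+\varepsilon(NB\Pi+\Pi BN)+O(\varepsilon^2).$$
As $\varepsilon Q\Pi_\varepsilon$ vanishes at $\varepsilon=0$, the matrix $G=Q\Pi_\varepsilon$ is also analytic. It equals $\Pi B\Pi$ at $\varepsilon=0$, and
$$\Pi G\Pi=\Pi B\Pi_\varepsilon\Pi=\Pi B\Pi+\varepsilon\,\Pi BNB\Pi+O(\varepsilon^2).$$
Moreover,
$$T(t)=\Pi_\varepsilon e^{tG}\Pi_\varepsilon+e^{-t\sigma/\varepsilon}(I-\Pi_\varepsilon).$$

This has two consequences. First, $T(t)=R(t)+O(\varepsilon+e^{-t/(2\varepsilon)})$, so that, locally uniformly,
$$M_{ij}=\pi_i\bar M_{[i][j]}+O(\varepsilon). \tag{A.3}$$
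Second, $T(1)$ is smooth up to $\varepsilon=0$. Hence
$$\ell=f(p,\bar Q)+\varepsilon\,g(\varepsilon,p,B),$$
where $f=L(R)$, and $f,g$ are smooth in the parameters and linear in the counts. Differentiating $T(1)$ at $\varepsilon=0$ gives
$$g(0,p,B)=\Big\langle W,\ NBR+RBN+\int_0^1R(t)BNB\,R(1-t)\,dt\Big\rangle. \tag{A.4}$$

**Step 2: choice of the TPM.** Fix a small $\rho>0$. Let $p^\circ=1/2$, and let $B^\circ$ have $q_{12}=\rho$, $q_{21}=q_{34}=2\rho$ and all other rates zero. Then $\bar Q^\circ$ has $\bar q_{\mathsf{ab}}=\bar q_{\mathsf{ba}}=\bar q_{\mathsf{bd}}=\rho$ and $\bar q_{\mathsf{ad}}=0$.

In this step $R,\bar T,V,N$ are evaluated at this point. With $\phi=(0,1,-1,0)^\top$ we have $N=\phi\phi^\top/2$, $V\phi=0$ and $U^\top\phi=0$. Writing $\bullet$ for the entrywise product, set
$$P=R+e^{-3\rho}N+\eta\,R\bullet\big(UXU^\top+Uy\phi^\top+\phi z^\top U^\top\big).$$
The $3\times3$ matrix $X$ and the vectors $y,z$ will be chosen independently of $\eta$, with the last row of $X$ and the last entry of $y$ equal to zero. For $\Omega=\operatorname{diag}(1,2,0)$, direct multiplication gives
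$$U^\top WV^\top=\Omega(\mathbf1\mathbf1^\top+\eta X),\qquad U^\top W\phi=2\eta\,\Omega y,\qquad\phi^\top WV^\top=2\eta z^\top. \tag{A.5}$$
The first of these matrices is $\bar W$. We make the following choices.

- For small $\rho$, the differential of the exponential at $\bar Q^\circ$ maps the four rate directions isomorphically onto the matrices with zero row sums and zero last row. So we can choose $X$ such that $\partial\bar\ell/\partial\bar q_{\mathsf{ad}}=-6\eta/\rho^2$ and the other three derivatives of $\bar\ell$ vanish. Adding constants to the rows of $X$ does not affect this, so we also arrange that $\bar T\bullet X$ has zero row sums.
- The upper left $2\times2$ block of $\bar T$ is invertible. Choose $y$ such that the first two entries of $\bar T^\top\Omega y$ are $-4/\rho$ and $0$. Then $m_2-m_3=\eta(\bar T^\top\Omega y)_{\mathsf b}=0$, so $\partial_pf=0$.
- Choose $z$ with $\bar Tz=(1,0,4)^\top/(2\rho)$.

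The rows of $P$ sum to one, by the normalization of $X$ and because $R\phi=0$ and $(\bar Tz)_{\mathsf b}=0$. At $\eta=0$ we have $P=\exp(U\bar Q^\circ V-3\rho N)$. This matrix is positive in its first three rows and tends to $I$ as $\rho\to0$.

At $\eta=0$ the pooled data are fitted exactly, so the Hessian of $\bar\ell$ is minus a positive definite Fisher information. By (2.6), the Hessian of $f$ is negative definite. We fix $\eta>0$ so small that this remains true and $P$ remains positive in its first three rows.

Now vary $B$ subject to $VBU=\bar Q^\circ$, with coordinates
$$\xi_1=\frac{q_{12}-q_{13}}{\rho},\qquad\xi_2=\frac{q_{21}-q_{31}}{2\rho},\qquad\xi_3=\frac{q_{34}-q_{24}}{2\rho}.$$
Put $u=VB\phi$ and $v=\phi^\top BU/2$. Then $u_{\mathsf a}=\rho\xi_1$, $u_{\mathsf d}=0$, $v_{\mathsf a}=\rho\xi_2$ and $v_{\mathsf d}=-\rho\xi_3$.

By (A.5), the first two terms of (A.4) are $2\eta\,v\bar Tz$ and $\eta\,u^\top\bar T^\top\Omega y$. The third is the derivative of $\bar\ell$ in the direction $uv$, which is $-6\eta\rho^{-2}u_{\mathsf a}v_{\mathsf d}$. Therefore
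$$g(0,\tfrac12,B)=\eta\,(\xi_2-4\xi_3-4\xi_1+6\xi_1\xi_3).$$
The point $B^\circ$ is $\xi=(1,1,1)$. There $g=-\eta$, and the gradient in $\xi$ is $(2\eta,\eta,2\eta)$. We have shown that at $(0,p^\circ,B^\circ)$:

**(a)** $f$ has a negative definite Hessian, $\partial f/\partial\bar q_{\mathsf{ad}}<0$, and its other first derivatives vanish;

**(b)** $g<0$;

**(c)** $\partial_{12}g>\partial_{13}g$, $\ \partial_{21}g/\pi_2>\partial_{31}g/\pi_3$, and $\ \partial_{34}g/\pi_3>\partial_{24}g/\pi_2$.

For every TPM near $P$, the implicit function theorem on the face $\bar q_{\mathsf{ad}}=0$ gives a nearby $(p^\circ,\bar Q^\circ)$ satisfying (a). Let $B^\circ$ be the corresponding generator whose only positive rates are $q_{12},q_{21},q_{34}$. Then (b) and (c) hold by continuity. Fix any such TPM.

**Step 3: a trapping region.** Put $\zeta=\varepsilon+|(p,\bar Q)-(p^\circ,\bar Q^\circ)|^2$. Let $\mathcal N_\delta$ be the set of generators for which $\zeta$ and the three ratios
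$$q_{13}/q_{12},\qquad q_{31}/q_{21},\qquad q_{24}/q_{34}$$
are all at most $\delta$. As $\delta\to0$, this set shrinks to $(0,p^\circ,B^\circ)$.

Since $f$ depends on $B$ only through $\bar Q$, (2.2) and (A.3) give, for $j\in\{1,4\}$,
$$\chi_{12}-\chi_{13}=\frac{\varepsilon}{S_1}(\partial_{12}g-\partial_{13}g),$$
$$\chi_{2j}-\chi_{3j}=\frac{\varepsilon}{\bar M_{\mathsf{bb}}}\Big(\frac{\partial_{2j}g}{\pi_2}-\frac{\partial_{3j}g}{\pi_3}+O\Big(\varepsilon+\Big|\frac{\partial f}{\partial\bar q_{\mathsf b[j]}}\Big|\Big)\Big).$$
By (a), the error term tends to zero with $\delta$. Using (a), (b) and (c), we can therefore fix $\delta$ so small that on $\mathcal N_\delta$ an EM step increases none of the three ratios, and
$$\ell\le f^\circ-c\,\zeta,\qquad\partial_\varepsilon\ell<0, \tag{A.6}$$
where $f^\circ=f(p^\circ,\bar Q^\circ)$.

Let $\zeta(Q)\to0$ within $\mathcal N_\delta$. By (A.3) and (a), every multiplier $\chi_{ij}$ other than $\chi_{14}$ tends to one, uniformly in the ratios. The multiplier $\chi_{14}$ stays bounded, and $q_{14}\to0$. Hence $\zeta(Q^+)\to0$. Choose $\delta'>0$ such that $Q\in\mathcal N_\delta$ and $\zeta(Q)\le\delta'$ imply $\zeta(Q^+)\le\delta$, and set
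$$\mathcal T=\{Q\in\mathcal N_\delta:\ \ell(Q)>f^\circ-c\,\delta'\},$$
with $c$ as in (A.6).

If $Q\in\mathcal T$, then $\zeta(Q)<\delta'$ by (A.6), so $Q^+\in\mathcal N_\delta$. Since $\ell(Q^+)\ge\ell(Q)$, it follows that $Q^+\in\mathcal T$. Also, $\mathcal T$ contains all generators whose coordinates are close enough to $(0,p^\circ,B^\circ)$. In particular, it contains an open set on which all rates are positive.

Start the EM in $\mathcal T$. A finite limit would be a stationary point in $\mathcal N_\delta$ with $q_{23},q_{32}>0$. It would satisfy $\partial_\varepsilon\ell=0$, contrary to (A.6). Proposition 2.1 therefore gives $\|Q^{(k)}\|\to\infty$. As $(p,B)$ remains close to $(p^\circ,B^\circ)$, this means $\varepsilon\to0$, and all the assertions follow. ∎
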